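# Spatial depth regions indexed by their probability content do not characterize probability measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probability measure $P$ over $\mathbb R^n$ is determined by its spatial rank $R_P$, and even by its spatial depth $1-|R_P|$. To serve as quantile regions, however, the depth regions must be re-indexed by their probability content. We show that this step loses information in every dimension $n\ge2$: there is a continuum of probability measures with positive densities whose re-indexed regions coincide at every order. These densities are unbounded at the median and have no finite moment of positive order. In the other direction, let $n\ge3$ be odd. We show that a smooth positive density is determined, among such densities, by its re-indexed regions and $(n-1)/2$ negative moments about its median. In $\mathbb R^3$, this is one additional number. We deduce that the re-indexed spatial rank characterizes smooth positive densities in odd dimensions.

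**MSC2020 subject classifications:** Primary 62H05, 62E10; secondary 35R30, 35F21.

**Keywords and phrases:** Spatial quantiles, Depth ranks, Characterization, Eikonal equation, Fractional Laplacian.

## 1. Introduction

A continuous law over $\mathbb R$ can be read off from its central intervals of all probability contents. Much work on multivariate quantiles and depth asks whether this survives in $\mathbb R^n$. Halfspace depth does not characterize probability measures [11]. For the spatial approach of [3], increasingly strong positive answers are known.

The spatial rank of a probability measure $P$ over $\mathbb R^n$ is
$$R_P(x)=\mathbb E\Big[\frac{x-Z}{|x-Z|}\,\mathbb I[Z\ne x]\Big],\qquad Z\sim P.$$
When $P$ has no atoms, it is the gradient of the convex function $g_P(x)=\mathbb E[|x-Z|-|Z|]$. Koltchinskii [7] proved that $R_P$ determines $P$. Konen [8, Theorem 6.5] made this explicit: in the sense of distributions,
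$$P=\mathscr L_n(R_P),\qquad \mathscr L_n=\gamma_n(-\Delta)^{\frac{n-1}2}\nabla\cdot\ ,\qquad \gamma_n^{-1}=2^n\pi^{\frac{n-1}2}\Gamma\big(\tfrac{n+1}2\big).\tag{1}$$
González-Sanz and Konen [4] then showed that the spatial depth $1-|R_P|$ of [14] already determines $P$.

These results use the numerical value of $|R_P|$. When $n\ge2$, this value is not a probability level, because the region $\{|R_P|\le\beta\}$ does not in general have probability $\beta$. Section 7 of [8] therefore re-indexes the regions by their probability content. The re-indexed regions are the ones compared in [6] with the center-outward quantile regions of [5]. Knowing them is the same as knowing the depth ranks of Liu and Singh [10] for the spatial depth. It is thus natural to ask whether they still determine $P$.

This does not follow from the results above. A smooth convex function that is bounded below is determined, up to a constant, by the norm of its gradient [2]. After re-indexing, however, one only knows that $|\nabla g_Q|$ is some increasing function of $|\nabla g_P|$. That function has to be identified from the probability contents, which depend on it through an eikonal equation and through (1).

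We prove that the answer is negative in every dimension $n\ge2$. Our examples have positive densities, unbounded at the median and with very heavy tails. For smooth positive densities in odd dimensions, we also prove that at most $(n-1)/2$ explicit numbers are lost. To our knowledge, neither statement was known.

Section 2 states the results and explains the construction, and Section 3 fixes the notation. Section 4 rewrites (1) in logarithmic polar coordinates. The common contours are built in Section 5, and the probability measures in Section 6. Section 7 treats smooth densities in odd dimensions. Three auxiliary lemmas are proved in the appendices.

## 2. Main results

**Definition 2.1** (see [8, Section 7]). *Let $P$ have a positive density over $\mathbb R^n$, and let $Z\sim P$. The depth rank of $P$ is*
$$\Lambda_P(x)=P\big[\,|R_P(Z)|\le|R_P(x)|\,\big].$$
*The re-indexed region of order $\beta\in[0,1)$ is $\widetilde{\mathcal D}^\beta_P=\{\Lambda_P\le\beta\}$. The re-indexed rank is $\widetilde R_P=\Lambda_PR_P/|R_P|$, extended by $0$ at the spatial median $x_P$, which is the unique zero of $R_P$.*

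When $n=1$, we have $\Lambda_P=|2F_P-1|$, where $F_P$ is the distribution function, so $\Lambda_P$ determines $P$. This fails in every other dimension.

**Theorem 2.2** (Non-characterization). *Let $n\ge2$ and $r\in\mathbb N$. There are pairwise distinct probability measures $P_\alpha$, $\alpha\in[-1,1]$, over $\mathbb R^n$ and a constant $C$ with the following properties:*

1. *Each $P_\alpha$ has a density $f_\alpha\in\mathscr C^r(\mathbb R^n\setminus\{0\})$ satisfying*
$$C^{-1}\le|x|^n(1+\log^2|x|)f_\alpha(x)\le C.$$
2. *The function $\Lambda_{P_\alpha}$ does not depend on $\alpha$. Hence neither does $\widetilde{\mathcal D}^\beta_{P_\alpha}$, for any $\beta\in[0,1)$.*
3. *For $\beta\in(0,1)$, this common region has a smooth boundary, is star-shaped about $0$, and has probability $\beta$ under every $P_\alpha$.*

For smooth densities in odd dimensions, the loss of information can be bounded.

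**Theorem 2.3** (Odd dimensions). *Let $n\ge3$ be odd and $\beta_0\in(0,1)$. Let $P$ and $Q$ have positive densities in $\mathscr C^\infty(\mathbb R^n)$. Assume that $\widetilde{\mathcal D}^\beta_P=\widetilde{\mathcal D}^\beta_Q$ for all $\beta\le\beta_0$, so that $x_P=x_Q$, and that*
$$\int|z-x_P|^{1-2j}\,dP(z)=\int|z-x_P|^{1-2j}\,dQ(z),\qquad j=1,\dots,\tfrac{n-1}2.\tag{2}$$
*Then $R_P=R_Q$ and $P=Q$ over $\widetilde{\mathcal D}^{\beta_0}_P$. In particular, $P=Q$ if (2) holds and the regions of all orders coincide.*

None of the conditions (2) can be dropped from the local statement about ranks. Indeed, let $P$ be spherical, and add to it a small smooth spherical signed measure of mass zero, compactly supported outside $\widetilde{\mathcal D}^{\beta_0}_P$. This preserves the regions of order at most $\beta_0$ and can change exactly one of the moments in (2). By Section 7, it then changes the rank near $x_P$.

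**Corollary 2.4.** *Let $n\ge3$ be odd, and let $P$ and $Q$ have positive densities in $\mathscr C^\infty(\mathbb R^n)$. If $\widetilde R_P=\widetilde R_Q$, then $P=Q$.*

We do not know whether counterexamples exist with bounded densities or a finite mean. We also do not know whether (2) is redundant when the regions of all orders are given.

Let us describe the proof of Theorem 2.2. We fix a function $t$ on $\mathbb R^n\setminus\{0\}$ whose level sets will be the contours. A labelling of these level sets gives a potential $g$ through an eikonal equation, and then a signed measure through (1). We need many labellings that give positive measures with the same contents.

We choose $t$ to be affine on every sphere centered at $0$ and, over most scales, to vary very slowly with $\log|x|$. A small change of labels that preserves the contents must then be almost piecewise affine in $t$, with corners at the integers. For $i<0$, its values $u_i$ at the integers approximately satisfy
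$$(1-\vartheta)u_i+\vartheta u_{i+1}=0.$$
Slow variation alone gives $\vartheta=1/2$. We insert a spherical Student component between consecutive corners, which makes $\vartheta<1/2$. The reason is that this component has $\mathbb E|R_P(Z)|>1/2$ when $n\ge2$. The recursion then has an oscillating solution that decays towards the median. We continue it so that it also decays at infinity, and turn it into exact solutions by a fixed point argument.

## 3. Notations

- We write $x=e^s\omega$, with $(s,\omega)\in\Sigma:=\mathbb R\times S^{n-1}$. The measure $d\omega$ is the uniform probability, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(ds\,d\omega)$. We put $\Sigma_i=(i-1,i+1)\times S^{n-1}$.
- $\Pi_\ell$ is the projection onto spherical harmonics of degree $\ell$, and $\Pi=\sum_{\ell\ge2}\Pi_\ell$.
- $H^r$ is the Sobolev space of order $r$, and $m=(n+1)/2$.
- We fix $\psi\in\mathscr C_c^\infty((-\frac14,\frac14))$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac18,\frac18]$.
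- An operator $\mathcal T$ is *localized* from $H^r$ to $H^{r'}$ if, for some $c,C>0$,
$$\|\mathcal TG\|_{H^{r'}(\Sigma_i)}\le C\sum_je^{-c|i-j|}\|G\|_{H^r(\Sigma_j)}\qquad\text{for all }i.$$
The same definition applies over $\mathbb R$.

A localized operator is bounded between the global spaces and acts on functions of polynomial growth. Let $w>0$ be such that every derivative of $\log w$ is $O(\delta)$. Comparing $w$ with its value at a point of $\Sigma_i$ gives
$$\|w^{-1}\mathcal Tw-\mathcal T\|_{H^r\to H^{r'}}=O(\delta)\qquad\text{as }\delta\to0.\tag{3}$$

## 4. The operator $\mathscr L_n$ in logarithmic polar coordinates

With a function $G$ over $\Sigma$ we associate $g(e^s\omega)=e^sG(s,\omega)$. Then
$$|\nabla g|^2=(G+\partial_sG)^2+|\nabla_\omega G|^2.$$
For $G\in\mathscr C_c^\infty(\Sigma)$, let $\mathcal MG$ be the density of $\mathscr L_n(\nabla g)\,dx$ with respect to $ds\,d\omega$.

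Off the diagonal, the kernel of $\mathscr L_n\nabla=-\gamma_n(-\Delta)^m$ is a multiple of $|x-z|^{-2n-1}$. Hence $\mathcal M$ is a pseudodifferential operator of order $n+1$, invariant under translations in $s$. For $|s-s'|\ge1$, its kernel and all derivatives of its kernel are $O(e^{-n|s-s'|})$. It is therefore localized from $H^r$ to $H^{r-n-1}$. So are its iterated commutators with vector fields whose coefficients are bounded together with all their derivatives.

We also use the localized operators
$$\mathcal IF=(1+\partial_s)^{-1}F=\int_0^\infty e^{-v}F(s-v,\omega)\,dv,\qquad\mathcal N=\mathcal M\mathcal I.$$

Let $Y_\ell$ be a spherical harmonic of degree $\ell$. The formula for Fourier transforms of homogeneous functions [12, Chapter IV, Theorem 4.1], continued analytically, gives $\mathcal M(e^{zs}Y_\ell)=M_\ell(z)e^{zs}Y_\ell$ for $|\operatorname{Re}z|<1$, where
$$M_\ell(z)=-\frac{4\sqrt\pi}{\Gamma(\frac n2)\Gamma(\frac{n+1}2)}\;\frac{\Gamma(\frac{n+1+\ell+z}2)\,\Gamma(\frac{n+\ell-z}2)}{\Gamma(\frac{\ell-1-z}2)\,\Gamma(\frac{\ell+z}2)}.$$
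For $\ell\ge2$ and $\xi\in\mathbb R$, Stirling's formula and its logarithmic derivative yield
$$\lambda_\ell:=-M_\ell(0)\asymp\ell^{2m},\qquad|M_\ell(i\xi)+\lambda_\ell|\le C|\xi|(\ell+|\xi|)^{2m-1}.\tag{4}$$
For $\ell=0,1$, we have $M_\ell(0)=0$, and
$$\frac{M_\ell(z)}{1+z}=z\nu_\ell(z),\qquad\nu_\ell(z)=\nu_\ell(0)+z\tilde\nu_\ell(z),\qquad\nu_0(0)=1,\quad\nu_1(0)=n.\tag{5}$$
The functions $\nu_\ell$ and $\tilde\nu_\ell$ are holomorphic for $|\operatorname{Re}z|<1$, and are $O((1+|z|)^{2m-2})$ on smaller strips. Thus $\nu_\ell(\partial_s)$ and $\tilde\nu_\ell(\partial_s)$ are localized with $c=1/2$, and they map $H^{m-1}$ to $H^{1-m}$.

**Lemma 4.1.** *Let $n\ge2$ and $a_*(s)=(1+e^{-2s})^{-1/2}$. Then $p_*=\nu_0(\partial_s)a_*'$ is a probability density, and*
$$c_*:=-\int a_*'\ \tilde\nu_0(\partial_s)a_*'\,ds\in(0,\tfrac12).$$

*Proof of Lemma 4.1.* We have $\int e^{-zs}a_*'\,ds=\Gamma(\frac{1-z}2)\Gamma(1+\frac z2)/\sqrt\pi$. Multiplying by $\nu_0(z)$ gives
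$$\int e^{-zs}p_*\,ds=\frac{\Gamma(\frac{n-z}2)\Gamma(\frac{n+1+z}2)}{\Gamma(\frac n2)\Gamma(\frac{n+1}2)}.$$
Hence $p_*$ is the density of $\frac12\log(X/(1-X))$, where $X\sim\mathrm{Beta}(\frac n2,\frac{n+1}2)$. The derivative of $\tilde\nu_0(\partial_s)a_*'$ is $p_*-a_*'$. Integrating by parts, $c_*=\int a_*p_*-\frac12=\mathbb E\sqrt X-\frac12$. By Hölder's inequality,
$$1>\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}=\frac n{2n+1}\sqrt{\frac{2n+3}{n+2}}\ge\frac{\sqrt7}5>\frac12.\qquad\blacksquare$$

The next lemma, proved in Appendix A, takes us back to probability measures.

**Lemma 4.2.** *Let $G\in H^{n+1}_{\rm loc}(\Sigma)$ satisfy $\|G\|_{H^{n+1}(\Sigma_{-i})}+\|G-1\|_{H^{n+1}(\Sigma_i)}\to0$ as $i\to\infty$. Assume that $p=\mathcal MG$ is non-negative and integrable. Then we have the following:*

1. *$P=p\,ds\,d\omega$ is a probability measure, and $R_P=\nabla g$ over $\mathbb R^n\setminus\{0\}$.*
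2. *If $\Phi$ is smooth, constant near $s=-\infty$ and zero near $s=+\infty$, then $\langle G,\mathcal M^*\Phi\rangle=\int\Phi\,dP$.*

## 5. Construction of the contours

The construction depends on a small number $\eta\in(0,\frac18)$, chosen first, and on a large number $T$. We put $\varepsilon=1/T$ and $L=(\log T)^2$. Until $T$ is fixed, $C$ may depend on $n$ and $\eta$ but not on $T$, while $C_n$ depends on neither $\eta$ nor $T$. Both may depend on the order of the derivatives involved. The notation $o(1)$ refers to $T\to\infty$.

### 5.1. The level function

Let $d_i=T^{-1}$ for integers $i\le0$, and $d_i=T^{-1/2}$ for $i\ge1$. For $|t-i|\le\frac12$, set
$$b(t)=\eta\Big\{\psi(t-i)\sqrt{d_i^2+(t-i)^2}+1-\psi(t-i)\Big\}.$$
Then $b/\eta\asymp d_i+|t-i|$, $\ \eta/T\le b\le\eta$, and $|b^{(l)}|\le C_n\eta^lb^{1-l}$.

Let $\tau$ solve $\tau'=b(\tau)$ with $\tau(0)=0$, and put $y_i=\tau^{-1}(i)$ for $i\in\frac12\mathbb Z$. We have $1/\eta\le y_{i+1}-y_i\le C\log T$. For $i\in\mathbb Z$, we have $\tau'=\eta$ on $J_i=(y_{i+1/2}-2,\,y_{i+1/2}+2)$. With $a=\tau(\sigma)$, define
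$$Y(\sigma,\omega)=\tau^{-1}\big(a+b(a)\omega_1\big)=\sigma+\int_0^{\omega_1}\frac{b(a)\,dv}{b(a+b(a)v)}.$$
The function $Y-\sigma-\omega_1$ and its derivatives are bounded by $C_n\eta$. It vanishes when $|\sigma-y_{i+1/2}|<1$.

Let $\zeta(s)=a_*'(s)\psi(s/L)$, so that $|\zeta^{(l)}|\le C_n(\zeta+\varepsilon)$ for large $T$. Define $\sigma(s)$ by
$$\sigma(0)=0,\qquad\sigma'=\varepsilon+\frac1{100}\sum_{i<0}\zeta_i,\qquad\zeta_i=\zeta(\cdot-s_i).$$
Here $s_{-1}>s_{-2}>\cdots$ are chosen successively so that $\sigma(s_i)=y_{i+1/2}$. They are at least $T$ apart. Put $\Omega_i=\{|s-s_i|<L\}\subset\Sigma$.

Our contours are the level sets of
$$y(s,\omega)=Y(\sigma(s),\omega).$$
The derivatives of $y$ of positive order are bounded uniformly in $T$, and $\partial_sy\ge\varepsilon/2$. Hence $(y,\omega)$ are global coordinates on $\Sigma$. On $\Omega_i$, we have $y=\sigma(s)+\omega_1\in J_i$.

For a function $F$ over $\mathbb R$, write $F^\sharp=F\circ y$. We have
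$$\|F^\sharp\|_{H^r(\Sigma)}\le C\sqrt T\|F\|_{H^r(\mathbb R)}\quad(r\ge0),\qquad\|F^\sharp\|_{H^r(\Omega_i)}\le C\sqrt L\|F\|_{H^r(J_i)}\quad(r\ge1).\tag{6}$$
By interpolation, it suffices to check this for integer $r$. The first bound is a change of variables. In the second, the term containing $F^{(r)}$ carries the factor $|\nabla y|^r$ and is handled by the coarea formula. The lower derivatives of $F$ are bounded by $C\|F\|_{H^r(J_i)}$.

**Lemma 5.1** (Positivity). *If $\eta$ is small and $T$ is large, then $t:=\tau^\sharp$ satisfies $\mathcal Nt\ge\eta/(2T^2)$ over $\Sigma$.*

*Proof of Lemma 5.1.* Put $a=\tau\circ\sigma$, $\mathsf b=b\circ a$ and $\mu=\eta/100$. Then $t=a+\mathsf b\,\omega_1$ and $a'=\varepsilon\mathsf b+\mu\sum\zeta_i$. Since $\mathsf b$ is constant on each $\Omega_i$, we have $|\mathsf b^{(l)}|\le C_n\eta\varepsilon\mathsf b$ for $l\ge1$. By (5),
$$\mathcal Nt=\varepsilon\mathsf b+\varepsilon\tilde\nu_0(\partial_s)\mathsf b'+\omega_1\nu_1(\partial_s)\mathsf b'+\mu\sum_{i<0}\nu_0(\partial_s)\zeta_i.$$
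The two middle terms are bounded in absolute value by $C_n\eta\varepsilon\mathsf b$. The function $\zeta-a_*'$ and its derivatives are $O(e^{-L/16}e^{-|s|/2})$, and $p_*\ge0$. The last term is therefore at least $-Ce^{-L/16}$. The claim follows from $\varepsilon\mathsf b\ge\eta T^{-2}$. ■

### 5.2. The linearized probability content

For $G$ over $\Sigma$, define the distribution $\mathcal AG$ over $\mathbb R$ by
$$\int\phi'\,\mathcal AG\,dy=-\langle G,\mathcal M^*\phi^\sharp\rangle\qquad\text{whenever }\phi'\in\mathscr C_c^\infty(\mathbb R).$$
This makes sense because $\mathcal M^*1=0$, so that $\mathcal M^*\phi^\sharp$ decays exponentially. Under the assumptions of Lemma 4.2,
$$\mathcal AG(v)=P[y\le v].\tag{7}$$
The derivative of $\mathcal AG$ is the push-forward of $\mathcal MG\,ds\,d\omega$ by $y$, and the definition controls its smooth local averages. Hence, for fixed $T$ and in the coordinates $(y,\omega)$, the operator $\mathcal A$ is localized from $H^r(\Sigma)$ to $H^{r-n}(\mathbb R)$.

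We need to study $k\mapsto\mathcal A\mathcal Ik^\sharp$. Write $k=u+\varepsilon u'$ and $\chi=\varepsilon/\partial_sy$. The function $\chi$ and its derivatives are bounded uniformly in $T$. We have
$$U:=\mathcal Ik^\sharp=u^\sharp+\mathcal I\big[(\chi-1)\partial_su^\sharp\big]=\chi u^\sharp+\mathcal I\big[(1-\chi-\partial_s\chi)u^\sharp\big].\tag{8}$$
Thus $Au:=\mathcal AU$ defines a bounded operator $H^r(\mathbb R)\to H^{r-n}(\mathbb R)$. Let $\dot V=\{\phi:\phi'\in H^{m-1}(\mathbb R)\}$, taken modulo constants. For $\phi\in\dot V$ and $u\in H^m(\mathbb R)$, put
$$B(\phi,u)=\int\phi'\,Au\,dy,\qquad\mathfrak S(\phi,u)=\sum_{\ell\ge2}\lambda_\ell\langle\Pi_\ell\phi^\sharp,\Pi_\ell u^\sharp\rangle.$$
We write $\mathfrak S(\phi)=\mathfrak S(\phi,\phi)$, $\ \phi_i=\phi(y_i)$, $\ D_i\phi=\phi_{i+1}-\phi_i$ and $D_i^2\phi=D_i\phi-D_{i-1}\phi$. Finally, let
$$[\phi]^2=\mathfrak S(\phi)+\sum_{i\in\mathbb Z}(D_i\phi)^2,\qquad\|u\|_*^2=\mathfrak S(u)+\sum_{i\in\mathbb Z}u_i^2,$$
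so that $[u]\le2\|u\|_*$.

The next lemma shows that a bound on $\mathfrak S$ forces a function to be almost piecewise affine in $\tau$. It is proved in Appendix B.

**Lemma 5.2.** *Let $\phi\in\dot V$. Let $\bar\phi$ agree with $\phi$ at the points $y_i$, $i\in\mathbb Z$, and be an affine function of $\tau$ between them. Then we have the following:*

1. $\|\phi-\bar\phi\|^2_{H^1(\mathbb R)}+\sum_i\|\phi-\bar\phi\|^2_{H^m(J_i)}\le C\varepsilon(\log T)^C\,\mathfrak S(\phi)$.
2. $\|\phi'\|_{H^{m-1}(\mathbb R)}\le C[\phi]$.
3. $\sum_{i\ge1}(D_i^2\phi)^2\le C\,\mathfrak S(\phi)$.
4. *Every sequence $\Phi$ with square-summable increments has an interpolant $\widehat\Phi\in\dot V$, depending linearly and boundedly on these increments, such that $\mathfrak S(\widehat\Phi)\le CT\sum_id_i^2(D_i^2\Phi)^2$.*

Let $\vartheta_i=\frac12$ for $i\ge0$, and $\vartheta_i=\frac12-c_*\mu^2$ for $i<0$. Define
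$$\mathfrak E(\phi,u)=\sum_{i\in\mathbb Z}D_i\phi\,\big((1-\vartheta_i)u_i+\vartheta_iu_{i+1}\big).$$

**Proposition 5.3** (Reduction to a recursion). *Uniformly in $\phi\in\dot V$ and $u\in H^m(\mathbb R)$,*
$$|B(\phi,u)-\mathfrak S(\phi,u)-\mathfrak E(\phi,u)|\le C_n\eta\sqrt{\mathfrak S(\phi)\mathfrak S(u)}+o(1)\,[\phi]\,\|u\|_*.$$

*Proof of Proposition 5.3.* By density, we may assume that $\phi',u\in\mathscr C_c^\infty$. Then $B(\phi,u)=-\langle\phi^\sharp,\mathcal MU\rangle$.

*Step 1: the radial derivative.* Let $\rho_i=\psi((s-s_i)/(2L))$, which equals $1$ on the support of $\zeta_i$. Put $\rho=\sum_{i<0}\rho_i$ and $Z_\phi=\mu\sum_{i<0}(D_i\phi)\zeta_i$. Since $\bar\phi'=\eta D_i\phi$ on $J_i$,
$$\partial_s\phi^\sharp-Z_\phi=(1-\rho)\,\varepsilon\,(\partial_\sigma Y)(\phi')^\sharp+\sum_{i<0}\rho_i\big\{\partial_s(\phi-\bar\phi)^\sharp+\varepsilon\eta D_i\phi\big\}.$$
By (6) and points 1 and 2 of Lemma 5.2,
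$$\|\partial_s\phi^\sharp-Z_\phi\|_{H^{m-1}}=o(1)[\phi],\qquad\|Z_\phi\|_{H^{m-1}}\le C[\phi].\tag{9}$$
Since $\Pi Z_\phi=0$, this and (4) give
$$\|\Pi\partial_s\phi^\sharp\|_{H^{m-1}}=o(1)[\phi],\qquad\|\Pi\phi^\sharp\|_{H^m}\le C_n\mathfrak S(\phi)^{1/2}+o(1)[\phi].\tag{10}$$
The same bounds hold for $u$.

*Step 2: degrees $\ell\ge2$.* Write $\chi-1=\chi_1+\chi_2$, with $\chi_1=(1-\rho)(\chi-1)$ and $\chi_2=\rho(\chi-1)$. Where $\rho\ne1$, we have $\chi=1/\partial_\sigma Y$. Hence $\chi_1$ and its derivatives are bounded by $C_n\eta$. With $X=\partial_su^\sharp-Z_u$,
$$\mathcal I[\chi_1\partial_su^\sharp]=\mathcal I[\chi_1X]=\chi_1\mathcal IX-\mathcal I[(\partial_s\chi_1)\mathcal IX].$$
The operator $\mathcal I\partial_s$ is bounded, and $\mathcal I$ gains a full derivative in degrees $0$ and $1$. Therefore
$$\|\mathcal IX\|_{H^m}\le C_n\|\Pi u^\sharp\|_{H^m}+C_n\|X\|_{H^{m-1}}.$$
The function $\chi_2$ depends on $s$ only, and $\Pi\bar u^\sharp=0$ on each $\Omega_i$. Hence
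$$\Pi\mathcal I[\chi_2\partial_su^\sharp]=\Pi\mathcal I[\chi_2\partial_s(u-\bar u)^\sharp].$$
By (6) and Lemma 5.2, this has $H^m$ norm $o(1)[u]$. Combining these bounds with (8), (9) and (10),
$$\|\Pi(U-u^\sharp)\|_{H^m}\le C_n\eta\,\mathfrak S(u)^{1/2}+o(1)[u].$$
Finally, (4) gives
$$|\langle\Pi\phi^\sharp,\mathcal MU\rangle+\mathfrak S(\phi,u)|\le C_n\|\Pi\phi^\sharp\|_{H^m}\big(\|\Pi\partial_su^\sharp\|_{H^{m-1}}+\|\Pi(U-u^\sharp)\|_{H^m}\big),$$
which is of the required size.

*Step 3: degrees $\ell=0,1$.* By (5), degree $\ell$ contributes to $B(\phi,u)$ the amount
$$\big\langle\Pi_\ell\partial_s\phi^\sharp,\ \nu_\ell(0)u^\sharp+\tilde\nu_\ell(\partial_s)\partial_su^\sharp+\varepsilon\nu_\ell(\partial_s)(u')^\sharp\big\rangle.$$
We evaluate the three terms up to errors $o(1)[\phi]\|u\|_*$.

The third term is $O(\sqrt\varepsilon\,[\phi][u])$ by (6) and (9).

By (9), the second term is negligible for $\ell=1$, and may be replaced by $\langle Z_\phi,\tilde\nu_0(\partial_s)Z_u\rangle$ for $\ell=0$. The $s_i$ are $T$ apart, and $\zeta\to a_*'$ in every Sobolev space. Lemma 4.1 shows that this term contributes
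$$-c_*\mu^2\sum_{i<0}D_i\phi\,D_iu.\tag{11}$$

The first term is invariant under reparametrization of $s$. In the variable $\sigma$, it is seen to be at most $C\|\phi'\|_{L^2}\|u\|_{L^2}$. Since $\|u\|_{L^2}\le C\sqrt{\log T}\|u\|_*$, point 1 of Lemma 5.2 allows us to replace $\phi,u$ by $\bar\phi,\bar u$. We now use the variable $a=\tau(\sigma)$. The range $|a-i|\le d_i$ contributes at most
$$Cd_i\big(|D_{i-1}\phi|+|D_i\phi|\big)\big(|u_{i-1}|+|u_i|+|u_{i+1}|\big).$$
On the rest of $[i,i+1]$, we have $[a-b(a),a+b(a)]\subset[i,i+1]$, so that
$$\bar u^\sharp=u_i+\big(a-i+b(a)\omega_1\big)D_iu,$$
and likewise for $\bar\phi^\sharp$. Degree $0$ thus contributes $\frac12\sum_iD_i\phi\,(u_i+u_{i+1})$. Degree $1$ contributes $\sum_iD_i\phi\,D_iu\int bb'\,da$, which is negligible because $b=O(T^{-1/2})$ at both ends of each integral. Adding (11) gives $\mathfrak E(\phi,u)$. ■

We can now show that the linearized contents determine the labels up to exactly one free parameter. Let $\mathfrak l(k)=\big((1+\varepsilon\partial_y)^{-1}k\big)(0)$.

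**Proposition 5.4.** *If $\eta$ is small and $T$ is large, then for every integer $N\ge n$ the map*
$$k\mapsto\big(\mathcal A\mathcal Ik^\sharp,\ \mathfrak l(k)\big)$$
*is an isomorphism from $H^N(\mathbb R)$ onto $H^{N+1-n}(\mathbb R)\times\mathbb R$.*

*Proof of Proposition 5.4.* Fix $\eta$ small enough for Lemma 5.1, and such that $C_n\eta\le\frac14$ in Proposition 5.3. It suffices to show that $u\mapsto(Au,u_0)$ is an isomorphism from $H^r$ onto $H^{r-n}\times\mathbb R$ for every $r\ge m$.

*Step 1: $r=m$.* We apply the Lax–Milgram lemma after a change of test function, a device known as T-coercivity [1]. Let $V_0=\{u\in H^m:u_0=0\}$ and $\kappa\in(0,\frac14)$. For $u\in V_0$, put $\phi=u+\widehat\Phi$, where
$$D_i\Phi=\kappa u_i\quad(i\ge0),\qquad D_i\Phi=\kappa u_i-D_iu\quad(i<0).$$
The map $u\mapsto\phi$ is an isomorphism from $V_0$ onto $\dot V$. Indeed, one recovers $(u_i)\in\ell^2$ from $u_i=D_i\phi/\kappa$ for $i<0$ and $u_{i+1}=(1-\kappa)u_i+D_i\phi$ for $i\ge0$. This determines $\widehat\Phi$, and then $u$.

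Write $|u|^2=\sum_iu_i^2$. Point 4 of Lemma 5.2 gives
$$\mathfrak S(\widehat\Phi)\le C(\kappa^2+\varepsilon)|u|^2,\qquad[\phi]\le C\|u\|_*.$$
Since $u_0=0$, the sum $\sum_{i\ge0}(u_{i+1}^2-u_i^2)$ vanishes. Therefore
$$\frac{\mathfrak E(\phi,u)}\kappa=\sum_iu_i\big((1-\vartheta_i)u_i+\vartheta_iu_{i+1}\big)\ge2c_*\mu^2\sum_{i<0}u_i^2+\frac14\sum_{i\ge0}(u_i+u_{i+1})^2.$$
Moreover, $4u_i=(u_{i-1}+u_i)+(u_i+u_{i+1})-D_i^2u$. Point 3 of Lemma 5.2 then yields
$$\mathfrak E(\phi,u)\ge\kappa\big(|u|^2/C-\mathfrak S(u)\big).$$
By Proposition 5.3 and Young's inequality,
$$B(\phi,u)\ge\big(\tfrac12-\kappa\big)\mathfrak S(u)+\big(\kappa/C-C\kappa^2\big)|u|^2-o(1)\|u\|_*^2.$$
Choose $\kappa$ small and then $T$ large, so that $B(\phi,u)\ge c\|u\|_*^2$ with $c>0$.

From now on $T$ is fixed, and constants may depend on it. By Lemma 5.2, $\|\cdot\|_*$ is equivalent to the $H^m$ norm. Hence $A$ maps $V_0$ isomorphically onto $H^{1-m}=H^{m-n}$, the dual of $\dot V$. This proves the claim for $r=m$.

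*Step 2: regularity.* Let $\mathsf Bu=-(Au)'$. Proposition 5.3 with $\phi=u$ gives $B(u,u)\ge\frac12\mathfrak S(u)-C|u|^2$. Since $|u|\le C\|u\|_{H^1}$ and $m>1$,
$$B(u,u)\ge c\|u\|^2_{H^m}-C\|u\|^2_{L^2}.$$
Thus $\mathsf B+C$ is an isomorphism from $H^m$ onto $H^{-m}$.

By (8), $\mathsf B$ is built from $\mathcal M$, $\mathcal I$, multiplications by functions with bounded derivatives, and pull-back and push-forward by $y$. We have $[\partial_y,\mathcal I]=-\mathcal I[\partial_y,\partial_s]\mathcal I$, where $[\partial_y,\partial_s]$ is a smooth multiple of $\partial_s$ and $\partial_s\mathcal I=1-\mathcal I$. Consequently, all iterated commutators of $\mathsf B$ with $\partial_y$ are bounded from $H^m$ to $H^{-m}$.

The conjugates of $\mathsf B+C$ by translations therefore depend smoothly on the translation in operator norm, and so do their inverses. It follows that $(\mathsf B+C)^{-1}$ maps $H^{l-m}$ boundedly to $H^{l+m}$ for every $l\in\mathbb N$. Writing $u=(\mathsf B+C)^{-1}(Cu-(Au)')$ gives the claim for $r=m+l$ by induction. Interpolation gives it for all $r\ge m$. ■

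## 6. Probability measures with the same re-indexed regions

Fix $\eta$ and $T$ as in Section 5, and let $N=2n+2+r$, with $r$ as in Theorem 2.2. Let $\Theta(z)=\frac12+\frac1\pi\arctan z$. For small $\delta>0$, define functions over $\mathbb R$ by
$$h_0=\Theta(\delta\tau),\qquad w=\Theta'(\delta\tau),\qquad\varpi=w/h_0.$$
Constants are now independent of $\delta$. All derivatives of $\log h_0$ and $\log w$ are $O(\delta)$. Since $\Theta'/\Theta$ is bounded and square-integrable, $\varpi$ is bounded and $\|\varpi\|_{L^2}\le C\delta^{-1/2}$.

The next lemma solves the eikonal equation. It is proved in Appendix C.

**Lemma 6.1.** *Let $\delta$ be small, $\|k\|_{H^N}\le1$ and $h=h_0+\delta wk$. There is a function $G=\mathcal Ih^\sharp+W_k$ such that*
$$(G+\partial_sG)^2+|\nabla_\omega G|^2=(h^\sharp)^2,\qquad\|W_k/w^\sharp\|_{H^{N+1}(\Sigma)}\le C\delta^{3/2}.$$
*The map $k\mapsto W_k/w^\sharp$ is continuous on the unit ball of $H^N$ for the weak topologies of $H^N$ and $H^{N+1}$.*

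*Proof of Theorem 2.2.* Let $\|k\|_{H^N}\le r_0$, where $r_0\le1$ is small and independent of $\delta$. Let $h$ and $G$ be as in Lemma 6.1.

*Step 1: every $k$ gives a probability measure.* We have $h'=\delta w\,(\tau'+O(r_0))$. Hence $h$ increases strictly from $0$ to $1$ when $r_0$ is small.

Expand $\Theta(\delta t)$ to first order around the value of $t$ at a given point. Since $\mathcal N$ is localized and $\mathcal N1=0$, we obtain
$$\mathcal Nh_0^\sharp=\delta w^\sharp\big(\mathcal Nt+O(\delta)\big).$$
By (8), $k\mapsto\mathcal Ik^\sharp$ is localized from $H^N$ to $H^{N+1}$. Sobolev embedding now shows that $p=\mathcal MG$ is of class $\mathscr C^r$, and that
$$p=\delta w^\sharp\big(\mathcal Nt+O(r_0)+O(\delta^{1/2})\big).$$
The function $\mathcal Nt$ is bounded, and it is bounded below by Lemma 5.1. We may thus fix $r_0$ so that $p\asymp\delta w^\sharp$ for all small $\delta$. In particular, $p$ is positive and integrable.

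Lemma 4.2 provides a probability measure $P$ with $|R_P|=h(y)$ over $\mathbb R^n\setminus\{0\}$. By continuity, $R_P(0)=0$. Its depth regions of positive order are the sets $\{y\le v\}\cup\{0\}$, which do not depend on $k$.

*Step 2: matching the contents.* By (7), these regions have probabilities $\mathcal AG(v)$. We will choose $k$ so that
$$\mathcal AG=\mathcal A\mathcal Ih_0^\sharp,\qquad\mathfrak l(k)=r_1\alpha,\tag{12}$$
where $r_1>0$ is small. Set $\mathcal T_\delta k=\big(w^{-1}\mathcal A\mathcal I(wk)^\sharp,\ \mathfrak l(k)\big)$. By (3) and Proposition 5.4, $\mathcal T_\delta$ has a uniformly bounded inverse for small $\delta$. The system (12) reads
$$k=\mathcal T_\delta^{-1}\big(-\delta^{-1}w^{-1}\mathcal AW_k,\ r_1\alpha\big).$$
By Lemma 6.1, the right-hand side is weakly continuous in $k$ and has norm at most $C(\delta^{1/2}+r_1)$. Fix $r_1$ and $\delta$ so that this is at most $r_0$. The closed ball of radius $r_0$ is convex and weakly compact. The Schauder–Tychonoff theorem therefore gives a solution $k_\alpha$ for every $\alpha\in[-1,1]$.

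*Step 3: conclusion.* Let $P_\alpha$ be the measure associated with $k_\alpha$. By (7) and (12),
$$\Lambda_{P_\alpha}=(\mathcal A\mathcal Ih_0^\sharp)\circ y\quad\text{over }\mathbb R^n\setminus\{0\},\qquad\Lambda_{P_\alpha}(0)=0.$$
This does not depend on $\alpha$, which is point 2. Point 3 holds because $y$ is smooth and $\partial_sy\ge\varepsilon/2$. Point 1 follows from $p\asymp\delta w^\sharp\asymp(1+s^2)^{-1}$, now that $\delta$ is fixed. Finally, distinct values of $\alpha$ give distinct $k_\alpha$, hence distinct functions $|R_{P_\alpha}|$ and distinct measures. ■

## 7. Recovering a smooth density in odd dimensions

Let $n=2d+1\ge3$, and let $P$ have a smooth positive density. The map $R_P$ is a homeomorphism onto the open unit ball [9, Theorem 6.2]. It is smooth and has a positive definite Jacobian matrix [8, Theorem 6.9 and proof of Proposition 7.2]. Its derivatives up to order $n-1$ may be taken under the expectation [8, Proposition 6.8]. Hence
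$$\Delta^jg_P(x_P)=(n-1)\prod_{i=1}^{j-1}(1-2i)(n-1-2i)\ \int|z-x_P|^{1-2j}\,dP(z),\qquad1\le j\le d,\tag{13}$$
and these constants are non-zero.

*Proof of Theorem 2.3.* We may assume that $x_P=0$. Put $D=\widetilde{\mathcal D}^{\beta_0}_P$, $u=g_Q-g_P$ and $V=R_P+R_Q$. Over $D$, the function $|R_Q|$ is an increasing function of $|R_P|$. Thus $u(0)=0$ and
$$(V,\nabla u)=|R_Q|^2-|R_P|^2=k(|R_P|)\tag{14}$$
for some function $k$. Composing with $R_P^{-1}$ shows that $k$ extends to a smooth even function with $k(0)=0$.

By (1), the density of $Q-P$ is a non-zero multiple of $\Delta^{d+1}u$. Equality of the contents therefore gives
$$\int_{\{|R_P|\le\varrho\}}\Delta^{d+1}u\,dx=0\qquad\text{whenever }\{|R_P|\le\varrho\}\subset D.\tag{15}$$

*Step 1: $k$ vanishes to infinite order at $0$.* Suppose instead that $k(\varrho)=c\varrho^{2j}+O(\varrho^{2j+2})$, with $c\ne0$ and $j\ge1$. Let $A_0$ and $B_0$ be the Jacobian matrices of $R_P$ and $V$ at $0$. On homogeneous polynomials of positive degree, the operator $(B_0x,\nabla)$ has inverse $\pi\mapsto\int_0^\infty\pi(e^{-tB_0}x)\,dt$. By (14), the first non-zero Taylor term of $u$ is
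$$c\,u_*(x),\qquad u_*(x)=\int_0^\infty|A_0e^{-tB_0}x|^{2j}\,dt.$$
For an invertible matrix $M$, the polynomial $|Mx|^{2j}$ is a positive multiple of $\int(M^T\omega,x)^{2j}\,d\omega$. It follows that $\Delta^iu_*>0$ off the origin for every $i\le j$.

If $j\le d$, we get $\Delta^ju(0)\ne0$, which contradicts (2) and (13). If $j>d$, then $\Delta^{d+1}u$ has a strict sign in a punctured neighbourhood of $0$, which contradicts (15).

*Step 2: $k$ vanishes over $D$.* Use the coordinates $x=R_P^{-1}(e^s\omega)$ on $D\setminus\{0\}$, and put $\kappa(s)=k(e^s)$. In these coordinates, the coefficients of $V$ and of $e^s\partial/\partial x_i$ are bounded together with all their derivatives.

Since the Jacobian matrix of $R_P$ is positive definite, $(R_P,\nabla s)\ge c>0$. Also $(R_Q,\nabla s)\ge0$, because $|R_Q|$ increases along the flow of $R_Q$. Hence $V=a(\partial_s+X)$, where $a\asymp1$ and $X$ is tangent to the sphere. Equation (14) becomes
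$$\partial_su+Xu=\kappa(s)/a.\tag{16}$$
Integrate from $s=-\infty$ along characteristics. The derivatives of the flow of $X$ grow at most exponentially, so for some $C_1$,
$$\|u(s,\cdot)\|_{\mathscr C^n(S^{n-1})}\le CI(s),\qquad I(s)=\int_{-\infty}^se^{C_1(s-s')}|\kappa(s')|\,ds'.$$
The integral converges by Step 1. Put $E=I+\sum_{l\le n-2}|\kappa^{(l)}|$. Differentiating (16) shows that every derivative of $u$ in $(s,\omega)$ of order at most $n$ is $O(E)$, except for
$$\partial_s^nu=\kappa^{(n-1)}/a+O(E).$$

By (15), the flux of $\nabla\Delta^du$ through each contour is zero. In the normal component of this field, $\partial_s^nu$ has coefficient $|\nabla s|^n\asymp e^{-ns}$, and the remaining terms are $O(e^{-ns}E)$. Consequently $|\kappa^{(n-1)}|\le CE$, and $E'\le CE$ almost everywhere.

By Step 1, $E(s)=O(e^{ls})$ as $s\to-\infty$, for every $l$. Gronwall's lemma gives $E=0$. Thus $u=0$ over $D$, so that $R_P=R_Q$ there. Since (1) is local, $P=Q$ over $D$. ■

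*Proof of Corollary 2.4.* The re-indexed regions of $P$ and $Q$ coincide, and we may assume that the common median is $0$. Let $q=|R_P|^2$ and $u=g_Q-g_P$. Since $R_P$ and $R_Q$ also have the same direction, $\nabla u=\lambda(q)\nabla g_P$ for a smooth function $\lambda$ on $(0,1)$. Taking the exterior derivative gives $\lambda'(q)\,dq\wedge dg_P=0$.

Assume first that $\lambda$ is constant on no interval. Then $\nabla q=2(\nabla^2g_P)\nabla g_P$ is everywhere parallel to $\nabla g_P$. The gradient lines of $g_P$ are therefore straight, and they all issue from $0$. Hence $g_P$ and $g_Q$ are radial, and $P$ and $Q$ are spherical. They give the same mass to every centered ball, so they are equal.

Assume now that $\lambda$ is constant on some interval. For any such interval, (1) gives $Q=(1+\lambda)P$ over the corresponding shell, and equality of the contents forces $\lambda=0$ there. Thus $dq\wedge du=0$ on a dense set, hence everywhere. Since the contours are connected, $u$ is a function of $q$.

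Fix one such shell, and let $c$ be the value of $u$ on it. Let $v$ equal $u-c$ inside the shell and $0$ elsewhere. Then $v\in\mathscr C_c^\infty(\mathbb R^n)$ is a function of $q$, and $q$ has the same law under $P$ and $Q$. Therefore
$$0=\int v\,d(P-Q)=\gamma_n\int v\,(-\Delta)^{d+1}v\,dx,$$
so that $v=0$. Hence $R_P=R_Q$ near the median, and (13) gives (2). Theorem 2.3 concludes the proof. ■

## Appendix A: Auxiliary proof for Section 4

*Proof of Lemma 4.2.* We extend $R$ linearly to finite signed measures. Let $K(x)=x/|x|$. By (1), $\mathscr L_nK=\delta_0$. Since $K$ is a gradient, every compactly supported $G\in H^{n+1}(\Sigma)$ satisfies
$$\nabla g=(\mathscr L_nK)*\nabla g=K*\mathscr L_n(\nabla g).$$
For such $G$, the measure $\mathcal MG\,ds\,d\omega$ thus has rank $\nabla g$. It has mass zero because $M_0(0)=0$.

Now let $G$ be as in the statement. Let $\varphi(s)$ be smooth, equal to $0$ for $s\le0$ and to $1$ for $s\ge1$, and put $\varphi_l=\varphi(\cdot-l)$. Since $\mathcal M$ is localized and $[\mathcal M,\varphi_l]=(1-\varphi_l)\mathcal M\varphi_l-\varphi_l\mathcal M(1-\varphi_l)$,
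$$\|[\mathcal M,\varphi_l]F\|_{L^1}\le C\sum_ie^{-c|i-l|}\|F\|_{H^{n+1}(\Sigma_i)}.$$
Apply this to $G$ and to $G-1$, and use $\mathcal M1=0$. As $l\to\infty$, we obtain in $L^1$
$$\mathcal M(\varphi_{-l}G)\to p,\qquad\mathcal M(\varphi_lG)-\mathcal M\varphi_l\to0.$$
The first limit gives point 2.

By (5), $\mathcal M\varphi_l\,ds\,d\omega$ is the dilation by $e^l$ of a fixed spherical signed measure of mass $1$. Its rank tends to $0$ pointwise. Applying the compactly supported case to $(\varphi_{-l}-\varphi_l)G$ and letting $l\to\infty$ gives point 1. ■

## Appendix B: Auxiliary proof for Section 5

*Proof of Lemma 5.2.* Let
$$e(\sigma)^2=\sum_{\ell\ge2}\lambda_\ell\|\Pi_\ell\,\phi(Y(\sigma,\cdot))\|^2_{L^2(S^{n-1})},$$
so that $\mathfrak S(\phi)=\int e(\sigma(s))^2\,ds$. The part of $\phi(Y(\sigma,\cdot))$ of degree at most $1$ is affine in $\omega_1$, hence affine in $\tau(Y)$. On $\{|\omega_1|\le\frac34\}$, we may use $Y$ as a coordinate, with uniform bounds. By (4), $\phi$ is within $Ce(\sigma)$ of an affine function of $\tau$ in $H^m(\sigma-\frac12,\sigma+\frac12)$.

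The function $\sigma(s)$ spends a time at least $T/20$ in each interval $[\frac l{10},\frac{l+1}{10}]$, $l\in\mathbb Z$. Choose in each of them a point where $e^2$ is at most its time average, and call $e_l$ the value of $e$ there. Put $I_l=(\frac l{10}-\frac13,\frac l{10}+\frac13)$ and $b_l=\tau'(l/10)$. We obtain slopes $p_l$ such that
$$\sum_le_l^2\le20\varepsilon\,\mathfrak S(\phi),\qquad\|\phi'-p_l\tau'\|_{H^{m-1}(I_l)}\le Ce_l,\qquad b_l|p_{l+1}-p_l|\le C(e_l+e_{l+1}).$$
The last bound follows from the second one on $I_l\cap I_{l+1}$.

Consider the $O(\log T)$ indices $l$ for which $I_l$ meets $[y_i,y_{i+1}]$. Let $E_i^2$ be the sum of the corresponding $e_l^2$. Let $l_i$ be an integer closest to $10y_{i+1/2}$. When $l'$ lies between $l$ and $l_i$, we have $b_l\le Cb_{l'}$. Summing the increments of the slopes gives
$$\|\phi'-p_{l_i}\tau'\|_{H^{m-1}(I_l)}\le C(\log T)E_i.$$
Integrating over $[y_i,y_{i+1}]$ gives $|D_i\phi-p_{l_i}|\le C(\log T)^2E_i$.

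These two bounds imply point 1, since $\bar\phi'=(D_i\phi)\tau'$ on $[y_i,y_{i+1}]$ and $\phi-\bar\phi$ vanishes at $y_i$. They also imply point 2, since the sum of $b_l^2$ over these indices is bounded.

For $l$ between $l_{i-1}$ and $l_i$, the numbers $b_l$ grow geometrically away from their minimum, which is of order $d_i$. Hence $\sum b_l^{-2}\le Cd_i^{-2}$, and the Cauchy–Schwarz inequality yields
$$|p_{l_i}-p_{l_{i-1}}|\le C(E_{i-1}+E_i)/d_i.$$
Since $d_i^2=\varepsilon$ for $i\ge1$, point 3 follows.

For point 4, fix a smooth function $\varsigma$ with $\varsigma(0)=0$ and $\varsigma(v)=|v|$ for $|v|\ge1$. Near $\tau=i$, the piecewise affine interpolant of $\Phi$ is an affine function of $\tau$ plus $\frac12(D_i^2\Phi)|\tau-i|$. Define $\widehat\Phi$ by replacing $|\tau-i|$ with $d_i\varsigma((\tau-i)/d_i)$. For this function, $e(\sigma)$ vanishes unless $|\sigma-y_i|\le C$ for some $i$, and it is then at most $Cd_i|D_i^2\Phi|$. The corresponding range of $s$ has length at most $CT$. ■

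## Appendix C: Auxiliary proof for Section 6

*Proof of Lemma 6.1.* We work in the coordinates $(y,\omega)$. Write $s=S(y,\omega)$, and let $\nabla$ be the spherical gradient at fixed $y$. All derivatives of $S$ of positive order are bounded, and $S_y\ge c>0$.

We look for $G=h(y)(1+v)$. Put $\lambda=h'/h$ and
$$z=\partial_sG/h=\big(\partial_yv+(1+v)\lambda\big)/S_y.$$
The equation becomes
$$(1+v+z)^2+|\nabla v-z\nabla S|^2=1.$$
For small $(v,\nabla v)$, the implicit function theorem gives $z=-v+q(y,\omega,v,\nabla v)$. The function $q$ is smooth, has bounded derivatives, and vanishes to second order at $(v,\nabla v)=0$. We must therefore solve
$$\partial_yv+S_yv=S_y\,q(y,\omega,v,\nabla v)-(1+v)\lambda(y),\tag{17}$$
where $\|\lambda\|_{H^{N-1}(y-1,y+1)}\le C\delta\varpi(y)$.

*Existence.* Equation (17) is a scalar first-order evolution equation on the sphere, to which the usual energy method applies [13, Chapter 16]. Use the norm
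$$\|v\|^2=\sum_{l\le4N}\iota^l\|\nabla^lv\|^2_{L^2(S^{n-1})}.$$
Choose $\iota>0$ small enough that the damping term $S_yv$ absorbs its own commutators with $\nabla^l$. The top-order term coming from $q$ is integrated by parts, and the other terms are handled by the Moser product estimates. As long as $\|v\|$ is small, we obtain
$$\frac d{dy}\|v\|\le-c\|v\|+C\|v\|^2+C\delta\varpi(y).$$
Since $(\log\varpi)'=O(\delta)$, the solution started from $0$ at any initial time exists for all later times and satisfies $\|v(y)\|\le C\delta\varpi(y)$. Let the initial time tend to $-\infty$. By compactness, we obtain a solution over $\mathbb R$ with the same bound.

*Uniqueness and continuity.* The difference of two such solutions is bounded and solves a linear transport equation with damping at least $c/2$. It is therefore zero. If $k_l\to k$ weakly in $H^N$, then $\lambda_l\to\lambda$ locally uniformly. Compactness and uniqueness then give $v_l\to v$ locally uniformly.

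*The estimate.* Differentiate (17) up to $N-1$ times in $y$. Each $y$-derivative costs one spherical derivative, so
$$\|v\|_{H^N((y-1,y+1);H^{3N}(S^{n-1}))}\le C\delta\varpi(y).$$
Hence $q(y,\omega,v,\nabla v)$ has norm at most $C\delta^2\varpi(y)^2$ in the algebra $H^N((y-1,y+1);H^{N+1}(S^{n-1}))$.

The function $G$ is bounded and satisfies $(1+\partial_s)G=h(1+q)$. Thus $G=\mathcal Ih^\sharp+W_k$, with $W_k=\mathcal I(hq)$. The equation $\partial_yW_k+S_yW_k=S_yhq$ gains one derivative in $y$ and loses none in $\omega$. Since $h\asymp h_0$,
$$\|W_k\|_{H^{N+1}((y-1,y+1)\times S^{n-1})}\le C\delta^2h_0(y)\varpi(y)^2=C\delta^2w(y)\varpi(y).$$
Dividing by $w$ and summing squares gives
$$\|W_k/w^\sharp\|_{H^{N+1}}\le C\delta^2\|\varpi\|_{L^2}\le C\delta^{3/2}.$$
This uniform bound and the locally uniform convergence above give weak sequential continuity. That suffices, because the unit ball of $H^N$ is weakly metrizable. ■

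## References

[1] Bonnet-Ben Dhia, A.-S., Ciarlet, P., Jr. and Zwölf, C. M. (2010). Time harmonic wave diffraction problems in materials with sign-shifting coefficients. *J. Comput. Appl. Math.* **234** 1912–1919.

[2] Boulmezaoud, T. Z., Cieutat, P. and Daniilidis, A. (2018). Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.* **28** 2049–2066.

[3] Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

[4] González-Sanz, A. and Konen, D. (2026). Spatial depth characterizes probability measures. arXiv:2607.04375.

[5] Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension d: a measure transportation approach. *Ann. Statist.* **49** 1139–1165.

[6] Hallin, M. and Konen, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499.

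[7] Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

[8] Konen, D. (2022). Recovering a probability measure from its multivariate spatial rank. Preprint.

[9] Konen, D. and Paindaveine, D. (2022). Multivariate ρ-quantiles: a spatial approach. *Bernoulli* **28** 1912–1934.

[10] Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.* **88** 252–260.

[11] Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers* **62** 1135–1139.

[12] Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press.

[13] Taylor, M. E. (2011). *Partial Differential Equations III: Nonlinear Equations*, 2nd ed. Springer.

[14] Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth. *Proc. Natl. Acad. Sci. USA* **97** 1423–1426.
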